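\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Os}{\mathrm O_*}
\newcommand{\OO}{\mathrm O}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sfg}{\mathsf g}
\newcommand{\sfI}{\mathsf I}
\newcommand{\ind}{\operatorname{ind}_+}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{Optimal Kernel Spectral Joint Embeddings for High-Dimensional Noisy Datasets using Noise Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
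\maketitle

\begin{abstract}
Two datasets with common features can be embedded jointly through the eigenfunctions of the duo-landmark integral operators of Ding and Ma. For sample size $n$, dimension $p$, noise variance $\sigma^2$ and signal strength $\theta$, their convergence theorem requires $\theta\gg p\sigma^2$ and adds a noise term to the sampling error $n^{-1/2}$. We propose a method that splits each observation into two copies and solves an indefinite eigenvalue problem. Under Gaussian noise of known variance, it estimates all eigenvalues and the leading eigenfunctions at the noiseless rate $n^{-1/2}$ as soon as $\theta\gtrsim\sqrt p\,\sigma^2$, for arbitrary signal distributions. No estimator attains this rate under a weaker condition. For unknown sub-Gaussian noise, we show that the uncorrected kernel matrix is consistent in the same range up to scalar factors. Finally, for signals spanning an $r$-dimensional subspace, we prove that consistent estimation of the spectrum has its phase transition at $\theta=\sigma^2\min\{p,\,r+r^2p/n\}^{1/2}$, up to subpolynomial factors, and we find the minimax rate when $r$ is bounded.
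\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Many studies produce several datasets that measure the same features on different samples. Single-cell experiments run under different conditions are a typical case. Such data are high-dimensional and noisy, and the structure of interest is often nonlinear. We consider two independent datasets
\begin{equation}\label{model}
x_i=x_i^0+\xi_i\in\R^p\quad(i\le n_1),\qquad y_j=y_j^0+\zeta_j\in\R^p\quad(j\le n_2),
\end{equation}
with signals $x_i^0\sim P_1$ and $y_j^0\sim P_2$, and noise variances $\sigma_1^2$ and $\sigma_2^2$ per coordinate. We write $n=\min\{n_1,n_2\}$, $\sigma^2=\sigma_1^2+\sigma_2^2$ and $\theta=\operatorname{tr}\operatorname{Cov}(x_1^0-y_1^0)$.

Extending their work on a single dataset \cite{DM23}, Ding and Ma \cite{DM} embed both datasets by the singular vectors of the matrix $(\exp(-|x_i-y_j|^2/h))_{i,j}$. The population targets are two integral operators determined by $P_1$, $P_2$ and a bandwidth $h$ of order $\theta$. Their main result \cite[Corollary 3.13]{DM} assumes $p\sigma^2/\theta\to0$. Up to small powers of $n$, it bounds the errors of the eigenvalues and of the eigenfunctions, respectively, by
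\begin{equation}\label{old}
\frac1{\sqrt n}+\eta\qquad\text{and}\qquad\frac1{\sfg\sqrt n}+\eta+\sqrt{\frac\eta\sfg},\qquad\text{where }\ \eta=\frac{p\sigma^2}{\theta}+\frac{\sigma}{\sqrt\theta}
\end{equation}
and $\sfg$ is the spectral gap. When $\theta\ll p\sigma^2$, they find that the bulk spectrum of their matrix is that of pure noise \cite[Theorem 3.14]{DM}, and they place the phase transition of their algorithm at $\theta\asymp p\sigma^2$.

Several works treat stronger noise. El Karoui \cite{EK} showed that high-dimensional noise multiplies the off-diagonal entries of a Gaussian kernel matrix by a nearly constant factor, and Aishima \cite{Ai} estimates this factor. Doubly stochastic scaling removes such factors for one dataset \cite{LCK} and for two \cite{LKM}. These analyses approximate individual entries. With $\tau=\sigma^2/h$, an unscaled entry has relative fluctuations of order $\sqrt\tau+\tau\sqrt p$, which do not vanish when $\theta\asymp\sqrt p\,\sigma^2$. More recently, Hu, Ding and Kang \cite{HDK} reached low signal-to-noise ratios (SNRs) for one dataset of fixed rank whose signal is sparse in a known basis, and Ding, Shen and Wu \cite{DSW} studied the robustness of cross-batch diffusion operators.

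Three questions remain. First, does the noise have to appear in the convergence rate at all? Second, at what SNR does the problem become impossible for every method? Finally, how does the answer depend on the rank of the signal, which \cite{DM} allows to diverge?

\subsection{Our method, main results and contributions}

Our method is given in Algorithm \ref{al1}. The operators are quadratic in the kernel, so an unbiased estimate of each kernel entry still gives a biased spectrum. We therefore create two conditionally independent copies of each observation and only multiply terms that come from opposite copies. Taking $h\asymp\theta$, our results are as follows.

\begin{itemize}
\item For Gaussian noise of known variance and $\theta\gtrsim\sqrt p\,\sigma^2$, every term involving $\eta$ disappears from (\ref{old}) (Theorem \ref{main}). No manifold, rank or moment condition on the signals is used. The variances can be estimated from the data, at the cost of overall scale factors (Corollary \ref{adapt}).
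\item For sub-Gaussian noise of unknown law and variance, Theorem \ref{main} also covers the kernel matrix of \cite{DM} itself. Up to scale factors, its noise error is $\OO(\tau+\sqrt p\,\tau^{3/2})$ in the same range. In the regime of \cite{DM} this is $\OO(\eta/p)$.
\item The rate $n^{-1/2}$ is unattainable when $\theta\ll\sqrt p\,\sigma^2$. For signals of rank $r$, the threshold for consistency is $\theta=\sigma^2\sqrt{d_*}$ up to subpolynomial factors, where
\begin{equation}\label{dstar}
d_*=\min\{p,\ r+r^2p/n\}.
\end{equation}
For bounded $r$ and small $\tau$, the minimax rate is $\min\{1,(1+\tau\sqrt p)/\sqrt n\}$ (Theorems \ref{lowrank} and \ref{lower}).
\end{itemize}

For example, let $p\asymp n$ and $\sigma=1$. The bound (\ref{old}) needs $\theta\gg n$ for consistency and $\theta\gtrsim n^{3/2}$ for root-$n$ eigenvalues. The actual thresholds are $\min\{r,\sqrt n\}$ and $\sqrt n$. The main technical step is a Weyl-type inequality for an indefinite eigenvalue problem that holds uniformly over the spectrum (Lemma \ref{pencil}).

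Section \ref{secalg} presents the algorithms and Section \ref{secth} the theory. The supplement contains further remarks and all proofs.

We close with notation. We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Hilbert--Schmidt norms, and $\|Z\|_q=(\E|Z|^q)^{1/q}$. Constants $c,C,C_q$ may depend on the constants $M,L,\delta$ introduced below.

\begin{defn}[Moment domination]
We write $Z=\Os(\rho)$ if $\|\min\{1,|Z|\}\|_q\le C_q\rho$ for every $q\ge1$. The error of an undefined estimator counts as one.
\end{defn}

By Markov's inequality, for $\rho\le n^{-c}$ this implies the stochastic domination $Z\prec\rho$ used in \cite{DM}.

\section{Proposed algorithms}\label{secalg}

Let $k(x,y)=\exp(-|x-y|^2/h)$. For $0\le v<h/2$, define
\[
k^{[v]}(x,y)=(1-2v/h)^{-p/2}\exp\Big(-\frac{|x-y|^2}{h-2v}\Big).
\]
A Gaussian integral gives
\begin{equation}\label{conv}
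\E\,k^{[v]}(x+\sqrt v\,g,y)=k(x,y),\qquad g\sim N(0,I_p).
\end{equation}

\begin{algo}[Joint embeddings using noise splitting]\label{al1}\

\noindent\textbf{Input:} the two datasets, a bandwidth $h$, and $\nu_1,\nu_2\ge0$ with $\nu:=\nu_1+\nu_2\le h/8$.
\begin{enumerate}
\item \textbf{Splitting.} Draw independent standard Gaussian vectors $g_i,g_j'$. Set $x_i^\pm=x_i\pm\sqrt{\nu_1}g_i$ and $y_j^\pm=y_j\pm\sqrt{\nu_2}g_j'$.
\item \textbf{Kernel matrix construction.} Let $K\in\R^{2n_1\times2n_2}$ have entries $k^{[2\nu]}(x_i^a,y_j^b)/\sqrt{4n_1n_2}$, where $a,b\in\{+,-\}$. Let $J_\ell\in\R^{2n_\ell\times2n_\ell}$ be the permutation matrix exchanging the two copies of each observation.
\item \textbf{Eigenproblem.} Let $\mu_1\ge\mu_2\ge\cdots$ be the positive real eigenvalues of $J_1KJ_2K^\top$, with multiplicity and padded with zeros. Choose eigenvectors with $u_t^\top J_1u_s=\delta_{ts}$, and set $v_t=\mu_t^{-1/2}J_2K^\top u_t$.
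\end{enumerate}
\textbf{Output:} the $\mu_t$ and the embedding maps
\[
\wh\Phi_t(x)=\frac1{\sqrt{2n_2}}\sum_{j,b}v_t(j,b)\,k^{[2\nu_2]}(x,y_j^b),\qquad
\wh\Psi_t(y)=\frac1{\sqrt{2n_1}}\sum_{i,a}u_t(i,a)\,k^{[2\nu_1]}(x_i^a,y).
\]
\end{algo}

When $\nu_1=\nu_2=0$, the outputs are exactly the eigenvalues $\mu_t$ and the weighted eigenfunctions $\sqrt{\mu_t}\wh\phi_t$ and $\sqrt{\mu_t}\wh\psi_t$ of \cite{DM} at bandwidth $h$. In general the matrix in Step 3 is not symmetric. Lemma \ref{pencil} shows that its large eigenvalues are real and that the stated normalization is possible for them.

Step 1 is the Gaussian randomization known as data fission \cite{RY,LDWR}. Step 2 uses a deconvolution kernel \cite{SC}; unbiased kernel estimates from noisy copies also appear in online learning \cite{CSS}. Chun, Chung and Lee \cite{CCL} use repeated trials to remove noise from the spectral moments of a kernel operator. Our task is to recover individual eigenvalues and eigenfunctions from one noisy measurement per point.

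If both signals lie in an unknown subspace of small dimension $r$, we first reduce the dimension.

\begin{algo}[Joint embeddings after rank reduction]\label{al2}\

\noindent\textbf{Input:} the two datasets, $h$, $r$, $\sigma_1$, $\sigma_2$, and a large constant $C_0\ge1$.
\begin{enumerate}
\item Hold out $m=\lfloor n/2\rfloor$ observations from each dataset. Add independent Gaussian noise to raise their noise variance to $\sigma^2$, and stack them into $Z\in\R^{N\times p}$, where $N=2m$.
\item Let $(\ell_j,w_j)_{j\le r}$ be the leading eigenpairs of $Z^\top Z$, and let $s=\sigma^2(p-2C_0\sqrt{pN})_+$. Let $A\in\R^{r\times p}$ have rows $\sqrt{\ell_j/(\ell_j-s)}\,w_j^\top$, with the factor replaced by one if $\ell_j\le s$.
\item Apply $A$ to each remaining observation of dataset $\ell\in\{1,2\}$ and add independent $N(0,\sigma_\ell^2(\|A\|^2I_r-AA^\top))$ noise. Run Algorithm \ref{al1} in $\R^r$ with $\nu_\ell=\sigma_\ell^2\|A\|^2$.
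\end{enumerate}
\textbf{Output:} the $\mu_t$, and the maps $\sfa(x)\wh\Phi_t(Ax)$ and $\sfa(y)\wh\Psi_t(Ay)$ truncated to $[-1,1]$, where $\sfa(x)=\exp(-(|x|^2-|Ax|^2)_+/h)$.
\end{algo}

The factor in Step 2 compensates for the shrinkage of out-of-sample principal component scores, an effect described in \cite{LZW}.

\section{Theoretical properties and justifications}\label{secth}

\subsection{Model and duo-landmark integral operators}

\begin{assu}[Signals and noise]\label{a1}
In (\ref{model}), $P_1$ and $P_2$ are Borel probability measures on $\R^p$. The four sequences $(x_i^0),(y_j^0),(\xi_i),(\zeta_j)$ are independent, and each is i.i.d. The coordinates of $\xi_i$ are independent and centered, with variance $\sigma_1^2$ and sub-Gaussian norm at most $M\sigma_1$. The same holds for $\zeta_j$ with $\sigma_2$. The bandwidth $h>0$ is deterministic, and $\tau=\sigma^2/h$.
\end{assu}

\begin{assu}[Splitting variances]\label{a2}
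In distribution, $\xi_1=\xi'+N(0,\nu_1I_p)$ and $\zeta_1=\zeta'+N(0,\nu_2I_p)$ with independent summands. The vectors $\xi'$ and $\zeta'$ satisfy the noise conditions of Assumption \ref{a1} with variances $\sigma_1^2-\nu_1$ and $\sigma_2^2-\nu_2$.
\end{assu}

Assumption \ref{a2} always holds for $\nu_1=\nu_2=0$. For Gaussian noise it holds whenever $\nu_\ell\le\sigma_\ell^2$. The choice of $h$ is discussed in Remark \ref{band}.

Let $T:L^2(P_2)\to L^2(P_1)$ be the integral operator with kernel $k$. The duo-landmark operators of \cite[Proposition 3.4 and Definition 3.5]{DM} are $\mathcal K_1=TT^*$ and $\mathcal K_2=T^*T$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be their common nonzero eigenvalues, padded with zeros. Then $\sum_i\gamma_i\le1$. We choose orthonormal eigenfunctions such that
\[
\sqrt{\gamma_i}\,\phi_i(x)=\int k(x,y)\psi_i(y)P_2(dy),\qquad\sqrt{\gamma_i}\,\psi_i(y)=\int k(x,y)\phi_i(x)P_1(dx).
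\]
These formulas define them on all of $\R^p$. Fix $\delta>0$. For an eigenvalue $\gamma\ge\delta$, let $\sfI=\{i:\gamma_i=\gamma\}$, and let $\sfg$ be the distance from $\gamma$ to $\{\gamma_i:i\notin\sfI\}$. We write $\phi_\sfI=(\phi_i)_{i\in\sfI}$, and similarly for other families.

\subsection{Spectral convergence in presence of high-dimensional noise}

The part $(\xi',\zeta')$ of the noise that is not split enters through the bias parameter
\[
\sfb=\tau'+h^{-3/2}\big(|\E\xi'^{\circ3}|+|\E\zeta'^{\circ3}|\big),\qquad\tau'=(\sigma^2-\nu)/h,
\]
where cubes are taken coordinatewise, and through three positive scalars:
\[
c_1^2=\E e^{-2|\xi'|^2/h},\qquad c_2^2=\E e^{-2|\zeta'|^2/h},\qquad c_0=\frac{\E e^{-(|\xi'|^2+|\zeta'|^2+|\xi'-\zeta'|^2)/h}}{c_1c_2}.
\]

\begin{thm}\label{main}
Suppose Assumptions \ref{a1} and \ref{a2} hold, $\tau\le1/8$, and $\tau\sqrt p\le L$ for some constant $L$. Then the outputs of Algorithm \ref{al1} satisfy
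\begin{equation}\label{ev}
\sup_i|c_0^{-2}\mu_i-\gamma_i|=\Os(n^{-1/2}+\sfb).
\end{equation}
Moreover, for each eigenvalue $\gamma\ge\delta$ there is a single random orthogonal matrix $O$ such that, for all $x,y\in\R^p$ and with constants independent of $x,y$,
\begin{equation}\label{ef}
\big|\sqrt\gamma\,\phi_\sfI(x)-c_2^{-1}O\wh\Phi_\sfI(x)\big|+\big|\sqrt\gamma\,\psi_\sfI(y)-c_1^{-1}O\wh\Psi_\sfI(y)\big|=\Os\Big(\frac{n^{-1/2}+\sfb}{\sfg}\Big).
\end{equation}
In particular, for Gaussian noise and $\nu_\ell=\sigma_\ell^2$, both bounds hold with $\sfb=0$ and $c_0=c_1=c_2=1$.
\end{thm}

The proof is in Section \ref{pfmain}. We make three comments. First, the theorem allows the noise energy $p\sigma^2$ to exceed $h$ by a factor of order $\sqrt p$. Second, the same $O$ serves both datasets, as a joint embedding requires. Third, the choice $\nu=0$ uses no information about the noise. It gives $\sfb\le\tau+C\sqrt p\,\tau^{3/2}\le Cp^{-1/4}$, and $\sfb=\tau$ for symmetric noise. The scalars only rescale each embedding as a whole. They are $1+\OO(p\tau)$ when $p\tau\to0$, so the term $p\sigma^2/\theta$ in (\ref{old}) is a scale effect.

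The parametric rate does not require the variances to be known.

\begin{cor}\label{adapt}
Suppose Assumption \ref{a1} holds with Gaussian noise, $\tau\le1/8$, $\tau\sqrt p\le L$ and $p\ge\log^2n$, and that each $P_\ell$ is supported in a proper linear subspace. Hold out $m=\lfloor n/2\rfloor$ observations $Z_\ell\in\R^{m\times p}$ from dataset $\ell$, and run Algorithm \ref{al1} on the rest with
\[
\nu_\ell=\lambda_{\min}(Z_\ell^\top Z_\ell)/(\sqrt m+\sqrt p)^2.
\]
Then (\ref{ev}) and (\ref{ef}) hold with $\sfb$ deleted, for scalars $c_0,c_1,c_2$ that depend on the held-out data.
\end{cor}

\subsection{Performance at lower SNR}

\subsubsection{Low-rank signals}

\begin{thm}\label{lowrank}
Suppose Assumption \ref{a1} holds with known $\sigma_1,\sigma_2$ and $n\ge4$, and that $P_1,P_2$ are supported in a common unknown subspace of known dimension $r$.
\begin{enumerate}
\item[(i)] Let the noise be Gaussian, $r\le\sqrt n$, and $\tau\sqrt{r+r^2p/n}\le c$ for a small constant $c$. Put $\rho_r=(1+r\tau\sqrt p)/\sqrt n$. Then Algorithm \ref{al2} satisfies $\sup_i|\mu_i-\gamma_i|=\Os(\rho_r)$. For $\gamma\ge\delta$, after one common orthogonal transformation, its embedding maps are within $\Os(\rho_r/\sfg)$ of $\sqrt\gamma\phi_\sfI$ in $L^2(P_1)$ and of $\sqrt\gamma\psi_\sfI$ in $L^2(P_2)$.
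\item[(ii)] For general noise and every $r\le p$, there is an explicit estimator with
\[
\sup_i|\wh\gamma_i-\gamma_i|=\Os\big(n^{-1/2}+(\tau\sqrt{d_*})^{1/2}\big).
\]
\end{enumerate}
\end{thm}

No lower bound on the eigenvalues of the signal covariance is assumed, so the subspace itself need not be estimable.

\subsubsection{Phase transition with SNR and minimax optimality}

Let $\mathcal P_r$ be the class of pairs $(P_1,P_2)$ with the following properties. Each law is centered and has a positive density on a connected embedded submanifold. Both are supported in the ball of radius $\sqrt h$ of a common subspace of dimension at most $r$. Finally, $\theta\ge h/12$, so that $\theta\asymp h$ on the class. For Gaussian noise of known variances, define
\[
\mathcal R_r=\inf_{\wh\gamma}\ \sup_{\mathcal P_r}\ \E\sup_i|\wh\gamma_i-\gamma_i|.
\]

\begin{thm}\label{lower}
Let $n_1\asymp n_2$ and $2\le r\le p$.
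\begin{enumerate}
\item[(i)] We have $\mathcal R_r\ge c\min\{1,(1+\tau\sqrt p)/\sqrt n\}$.
\item[(ii)] For each $\upsilon>0$ there is $c_\upsilon>0$ such that $\mathcal R_r\ge c_\upsilon$ whenever $\tau\sqrt{d_*}\ge n^\upsilon$ and $n$ is large.
\end{enumerate}
Both bounds also hold for estimating the scale-free quantity $\gamma_2/\gamma_1$.
\end{thm}

Theorems \ref{lowrank}(ii) and \ref{lower}(ii) locate the phase transition at $\theta=\sigma^2\sqrt{d_*}$ for all $(n,p,r)$. The next result collects the cases in which the bounds match exactly.

\begin{cor}\label{sharp}
Let $n_1\asymp n_2\to\infty$ and $2\le r\le p$.
\begin{enumerate}
\item[(a)] If $\tau\le1/8$, then $\mathcal R_r\asymp n^{-1/2}$ if and only if $\tau\sqrt p=\OO(1)$.
\item[(b)] If $r$ is fixed and $\tau$ is below a small constant depending on $r$, then $\mathcal R_r\asymp\min\{1,(1+\tau\sqrt p)/\sqrt n\}$.
\item[(c)] Without a rank restriction, $\mathcal R_p\to0$ if and only if $1+\tau\sqrt p=n^{o(1)}$.
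\end{enumerate}
\end{cor}

\clearpage
\begin{center}{\Large\bf Supplementary materials}\end{center}
\appendix

Section \ref{secrem} discusses the scope of the results. Section \ref{secprep} develops the main lemmas, Section \ref{secpf} proves the theorems, and Section \ref{secaux} states the standard facts (F1)--(F5) that we use. By rescaling, we take $h=1$ in all proofs.

\section{Some additional remarks}\label{secrem}

\begin{rem}[Bandwidth]\label{band}
In \cite{DM}, the bandwidth is a quantile of the noisy squared distances. It is of order $p\sigma^2$ when $\theta\ll p\sigma^2$, so it cannot track the signal in our regime. We treat $h$ as an input, and the target is the operator at that bandwidth. By conditioning, $h$ may be computed from held-out data. For instance, suppose the signals are centered and $\E|x_1^0-y_1^0|^4\le C\theta^2$. The average of $|x_i-y_i|^2-p\sigma^2$ over $\lfloor n/2\rfloor$ pairs has mean $\theta$ and standard deviation $\OO((\theta+\sigma^2\sqrt p)/\sqrt n)$. It gives $h/\theta\to1$ in probability whenever $\sigma^2\sqrt{p/n}=o(\theta)$.
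\end{rem}

\begin{rem}[Limitations]
As in \cite[Corollary 3.13]{DM}, the embedding maps are evaluated at given points. We do not claim that an individual noisy observation can be located to accuracy $n^{-1/2}$. We assume identically distributed noise within each dataset. We do not prove that $\sfb$ is optimal for non-Gaussian noise, nor that the factor $r$ in $\rho_r$ is optimal away from the consistency threshold.
\end{rem}

\section{Technical preparation}\label{secprep}

\subsection{Perturbation of an indefinite eigenproblem}

Let $\ind$ denote the largest dimension of a subspace on which a symmetric form is positive definite. Counting eigenvalues by inertia is classical \cite{GLR}. The weight $W$ below is what keeps the error linear in $\epsilon$ near zero.

\begin{lem}\label{pencil}
Let $S\succeq0$ be a compact operator on a Hilbert space $\mathcal H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $F:\mathcal H\to\R^d$ be bounded, $J$ symmetric and orthogonal, and $G=FF^*+E$ symmetric. For $0<\omega\le\epsilon$, put $W=(S+\omega)^{-1/2}$ and $R=(I,\ JFW):\R^d\oplus\mathcal H\to\R^d$. Suppose
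\[
\|F^*JF-S\|\le\epsilon,\qquad\|R^*ER\|\le\epsilon.
\]
Then every eigenvalue $z\in\mathbb C$ of $JG$ with $|z|\ge20\epsilon$ is positive and semisimple, and $J$ is positive definite on its eigenspace. Its eigenvectors with $u^\top Ju=1$ satisfy $|u|\le3\|F\|/\sqrt z$. The positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $JG$, padded with zeros, satisfy $\sup_i|\mu_i-\lambda_i|\le25\epsilon$.
\end{lem}

\begin{proof}
The blocks $E$, $EJFW$ and $WF^*JEJFW$ of $R^*ER$ have norm at most $\epsilon$. For $|z|\ge20\epsilon$, the matrix $Q_z=(zJ-E)^{-1}$ has norm at most $2/|z|$, and
\[
zQ_z=J+Q_zEJ=J+z^{-1}JEJ+z^{-1}JEQ_zEJ.
\]
Set $H(z)=zF^*Q_zF$. For every $f$ in the complexification of $\mathcal H$,
\begin{equation}\label{form}
|\langle f,(H(z)-S)f\rangle|\le\epsilon|f|^2+\frac{\epsilon+2\epsilon^2/|z|}{|z|}|W^{-1}f|^2\le2\epsilon|f|^2+\frac{2\epsilon}{|z|}\langle f,Sf\rangle.
\end{equation}

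Suppose $Gu=zJu$ with $u\ne0$, and put $f=F^*u$. Then $u=Q_zFf$, so $f\neq0$ and $H(z)f=zf$. Normalize $|f|=1$ and let $\lambda=\langle f,Sf\rangle$. By (\ref{form}), $\lambda\le11|z|/9$ and $|z-\lambda|<5\epsilon$. Moreover,
\[
zu=R\,(Q_zEJFf,\ W^{-1}f),\qquad|W^{-1}f|^2=\lambda+\omega\le1.3|z|,\qquad|Q_zEJFf|\le0.1|W^{-1}f|.
\]
Hence $|u^*Eu|\le2\epsilon/|z|\le0.1$, and $z\,u^*Ju=1+u^*Eu\ge0.9$. Since $u^*Ju$ is real, so is $z$. Then $|z-\lambda|<5\epsilon$ forces $z>0$, and so $u^*Ju>0$. The bound on $|u|$ follows by rescaling $|u|\le2\|F\|/z$. If $(JG-z)u'=u$, then $u^*Ju=u^*(G-zJ)u'=0$, which is impossible. Thus $z$ is semisimple.

For real $z\ge20\epsilon$, let $N(z)=\#\{i:\mu_i>z\}$. Whenever $G-zJ$ is singular, its derivative $-J$ is negative definite on the kernel. So its eigenvalues cross zero downwards as $z$ increases, and
\[
N(z)=\ind(G-zJ)-\ind(-J).
\]
The two Schur complements of $\left(\begin{smallmatrix}E-zJ&F\\F^*&-I\end{smallmatrix}\right)$ give
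\[
\ind(G-zJ)=\ind(E-zJ)+\ind(H(z)-z).
\]
Since $\|E\|<z$, we have $\ind(E-zJ)=\ind(-J)$. Therefore $N(z)=\ind(H(z)-z)$. By (\ref{form}),
\[
(1-2\epsilon/z)S-2\epsilon\preceq H(z)\preceq(1+2\epsilon/z)S+2\epsilon.
\]
It follows that $\#\{i:\lambda_i>z+5\epsilon\}\le N(z)\le\#\{i:\lambda_i>z-4\epsilon\}$ for all $z\ge20\epsilon$. This gives the last claim.
\end{proof}

\subsection{Sampling with conditionally independent copies}

As in \cite{DM}, we average over one dataset at a time, using concentration in Hilbert--Schmidt norm \cite{RBD}.

\begin{lem}\label{sample}
Let $(X_i',x_i^+,x_i^-)_{i\le n_1}$ and $(Y_j',y_j^+,y_j^-)_{j\le n_2}$ be independent i.i.d. samples. Suppose $x^\pm$ are conditionally i.i.d. given $X'$, and $y^\pm$ given $Y'$. Let $\kappa$ be a kernel with $\|\kappa(x^+,y^+)\|_q\le C_q$ for all $q$. Let $\wt T:L^2(Y')\to L^2(X')$ have kernel $\E[\kappa(x^+,y^+)\mid X',Y']$, and let $K=(\kappa(x_i^a,y_j^b))/\sqrt{4n_1n_2}$. Define
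\[
F_i^a(Y')=\E[\kappa(x_i^a,y^+)\mid x_i^a,Y'],\qquad Ff=(\langle F_i^a,f\rangle)_{i,a}/\sqrt{2n_1}.
\]
Then $\|F\|$ has bounded moments of all orders. The hypotheses of Lemma \ref{pencil} hold for $G=KJ_2K^\top$, $J=J_1$, $S=\wt T^*\wt T$, $\omega=1/n$ and a random $\epsilon$ with $\|\epsilon\|_q\le C_qn^{-1/2}$.
\end{lem}

\begin{proof}
By Jensen's inequality, $|F_i^a|$ and $\|F\|_F$ have bounded moments. The operator
\[
F^*J_1F=\frac1{2n_1}\sum_i(F_i^+\otimes F_i^-+F_i^-\otimes F_i^+)
\]
is an i.i.d. average, and its mean is $S$ by conditional independence. By (F1), $\|F^*J_1F-S\|$ has $L^q$ norm at most $C_qn_1^{-1/2}$.

Let $\mathbf k_j^b=(\kappa(x_i^a,y_j^b))_{i,a}/\sqrt{2n_1}$, so that $G=(2n_2)^{-1}\sum_{j,b}\mathbf k_j^b(\mathbf k_j^{-b})^\top$. Given the first sample, this is an i.i.d. average over $j$ with mean $FF^*$. By (F1), applied conditionally, $\|R^*ER\|$ has $L^q$ norm at most $C_qn_2^{-1/2}\|R^*\mathbf k_1^+\|_{2q}^2$.

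The component $\mathbf k_1^+$ of $R^*\mathbf k_1^+$ has bounded moments. For the other component, condition on $y_1^+$. Then
\[
F^*J_1\mathbf k_1^+=\frac1{2n_1}\sum_{i,a}F_i^{-a}\kappa(x_i^a,y_1^+)
\]
is an i.i.d. average over $i$ with mean $\wt T^*g$, where $g(X')=\E[\kappa(x^+,y_1^+)\mid X',y_1^+]$. Since $\|W\wt T^*\|\le1$ and $\|W\|\le\sqrt n$, (F1) gives
\[
\|WF^*J_1\mathbf k_1^+\|_{2q}\le C_q+C_q\sqrt{n/n_1}\le C_q.
\]
Take $\epsilon=1/n+\|F^*J_1F-S\|+\|R^*ER\|$.
\end{proof}

\subsection{Effect of the unsplit noise}

\begin{lem}\label{mom}
Let $e\in\R^p$ have independent centered coordinates with sub-Gaussian norms at most $C\sqrt\tau$, where $\tau\sqrt p\le L$. Then $\sup_{d\in\R^p}\|\exp(-|d+e|^2)\|_q\le C_q\exp(-\E|e|^2)$.
\end{lem}

\begin{proof}
Since $\exp(-t)\le1-t+t^2/2$ for $t\ge0$, we have $\E\exp(-qe_l^2)\le\exp(-q\E e_l^2+Cq^2\tau^2)$. Multiplying over $l$ proves the case $d=0$. For general $d$, the Cauchy--Schwarz inequality gives the bound $C_q\exp(-(1-Cq\tau)|d|^2-\E|e|^2)$, which suffices if $Cq\tau\le1$. Otherwise $\E|e|^2\le Cp\tau\le CL^2/\tau\le C_q$, and the claim is trivial.
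\end{proof}

Under the assumptions of Theorem \ref{main}, this lemma and Jensen's inequality give
\begin{equation}\label{scal}
c_1\asymp e^{-\E|\xi'|^2},\qquad c_2\asymp e^{-\E|\zeta'|^2},\qquad c_0\asymp e^{-p\tau'}.
\end{equation}
Put $X'=(x^0,\xi')$ and $Y'=(y^0,\zeta')$. Let $\wt T:L^2(Y')\to L^2(X')$ have kernel $k(x^0+\xi',y^0+\zeta')/c_0$. The functions $\alpha=e^{-|\xi'|^2}/c_1$ and $\beta=e^{-|\zeta'|^2}/c_2$ have unit norm. So $V_1f=f(x^0)\alpha$ and $V_2f=f(y^0)\beta$ define isometries on $L^2(P_1)$ and $L^2(P_2)$.

\begin{lem}\label{bias}
Under the assumptions of Theorem \ref{main},
\[
\|\wt T-V_1TV_2^*\|\le C\sqrt{\tau'},\qquad\|V_1^*\wt TV_2-T\|\le C\sfb.
\]
\end{lem}

\begin{proof}
We drop the primes on $\xi',\zeta',\tau'$. By Lemma \ref{mom}, $\|\wt T\|\le C$, so we may assume that $\tau$ is small.

The pure noise operator $T_0$, with kernel $k(\xi,\zeta)$, is the tensor product of the operators $t_l$ with kernels $e^{-(\xi_l-\zeta_l)^2}$. Each of these kernels is within $C\tau$ of $1$ in $L^2$. Hence $t_l$ has first singular value $1+\OO(\tau)$, second singular value $\OO(\tau)$, and leading singular functions $\alpha_l^*,\beta_l^*=1+\OO(\tau)$ in $L^2$. Also in $L^2$,
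\[
e^{-(\xi_l-\zeta_l)^2}=e^{-\xi_l^2}e^{-\zeta_l^2}+2\xi_l\zeta_l+\OO(\tau^2),
\]
and $\langle\zeta_l,\beta_l^*\rangle=\langle\zeta_l,\beta_l^*-1\rangle=\OO(\tau^{3/2})$. So $t_l\beta_l^*$ is within $C\tau^2$ of a positive multiple of $e^{-\xi_l^2}$. Writing $\alpha_l$ for the normalization of $e^{-\xi_l^2}$, we get $|\alpha_l^*-\alpha_l|\le C\tau^2$. Therefore
\[
\Big|\bigotimes_l\alpha_l^*-\alpha\Big|^2=2-2\prod_l\langle\alpha_l^*,\alpha_l\rangle\le\sum_l|\alpha_l^*-\alpha_l|^2\le Cp\tau^4\le C\tau^2,
\]
and likewise for $\beta$. The singular values of a tensor product are the products of those of its factors. So the second singular value of $T_0$ is at most $C\tau\|T_0\|$. Since $c_0=\langle\alpha,T_0\beta\rangle$, we conclude that
\begin{equation}\label{T0}
\|T_0/c_0-\alpha\langle\beta,\cdot\rangle\|\le C\tau.
\end{equation}

With $d=x^0-y^0$ and $\Delta=-2d^\top(\xi-\zeta)$, the kernel of $\wt T$ is $e^{-|d|^2}e^\Delta k(\xi,\zeta)/c_0$. Sub-Gaussianity gives
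\[
\|e^\Delta-1\|_4\le C\sqrt\tau|d|e^{C\tau|d|^2},\qquad\|e^\Delta-1-\Delta\|_2\le C\tau|d|^2e^{C\tau|d|^2}.
\]
By the first bound and Lemma \ref{mom}, $\|\wt T-T\otimes T_0/c_0\|_F\le C\sqrt\tau$. With (\ref{T0}), this proves the first claim.

The kernel of $V_1^*\wt TV_2$ is $e^{-|d|^2}\E[we^\Delta]$, where $w=\alpha\,k(\xi,\zeta)\,\beta/c_0$ satisfies $\E w=1$ and $\|w\|_2\le C$. By the second bound, this kernel differs from $e^{-|d|^2}$ by at most $C\tau+C|\E w(\xi-\zeta)|$. The weight $w$ is a product over coordinates, with factors proportional to $e^{-q_l}$, where $q_l=\xi_l^2+\zeta_l^2+(\xi_l-\zeta_l)^2$. We have $\E e^{-q_l}\ge1/2$ and
\[
\E(\xi_l-\zeta_l)e^{-q_l}=-2(\E\xi_l^3-\E\zeta_l^3)+\OO(\tau^{5/2}).
\]
Thus $|\E w(\xi-\zeta)|\le C\sfb+C\sqrt p\,\tau^{5/2}\le C\sfb$.
\end{proof}

\subsection{Properties of the rank reduction}

\begin{lem}\label{sketch}
In the setting of Theorem \ref{lowrank}, let $r\le\sqrt n$ and let $C_0$ be large enough in terms of $M$. Outside an event of probability $4e^{-N}$, we have $\|A\|^2\le C(1+\sqrt{p/n})$, and $|Ax|\le|x|$ on the signal subspace. Moreover,
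\[
\mathsf e:=\int(1-\sfa^2)\,d(P_1+P_2)=\Os\big(r/n+r\tau\sqrt{p/n}\big).
\]
\end{lem}

\begin{proof}
Write $Z=Z^0+\Xi$ for signal and noise. Let $U\in\R^{p\times r}$ be an orthonormal basis of the signal subspace, and put $B=Z^0U$ and $D=I_r-U^\top A^\top AU$. We first show that, on the good event, $D\succeq0$ and $t:=\|BD^{1/2}\|^2$ has $L^q$ norm at most $C_q\tau\sqrt{pN}$.

Suppose $p\le4C_0^2N$. Then $s=0$ and $A^\top A$ is a projection. Let $\Pi$ project onto the column space of $Z^0$. We have
\[
Z^\top Z=(\Pi Z)^\top\Pi Z+\tau NI+E,\qquad E=\Xi^\top\Xi-\tau NI-\Xi^\top\Pi\Xi.
\]
By (F2), $\|E\|$ and $\|\Pi\Xi\|^2$ have $L^q$ norms at most $C_q\tau\sqrt{pN}$. As $\Pi Z$ has rank at most $r$, all eigenvalues of $Z^\top Z$ after the first $r$ are at most $\tau N+\|E\|$. Hence $\|\Pi Z(I-A^\top A)\|^2\le2\|E\|$, and $\sqrt t\le\sqrt{2\|E\|}+\|\Pi\Xi\|$.

Suppose $p>4C_0^2N$. By (F2), $\|\Xi\Xi^\top-\tau pI\|+\|\Xi U\|^2\le t_0:=C_0\tau\sqrt{pN}$ with probability at least $1-4e^{-N}$. On this event, with $\wt Z=ZU$,
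\[
H:=ZZ^\top-sI=\wt Z\wt Z^\top+E,\qquad t_0I\preceq E\preceq3t_0I.
\]
So $\|A\|^2\le1+s/t_0\le1+\sqrt{p/N}$. Let $\Pi$ now project onto the leading $r$ eigenvectors of $H$. Then $A^\top A=Z^\top H^{-1}\Pi Z$, and $D\succeq I-\wt Z^\top H^{-1}\wt Z\succeq0$. Furthermore,
\[
\wt ZD\wt Z^\top=H(I-\Pi)-E+\Pi E+E\Pi-EH^{-1}\Pi E\preceq3\|E\|I,
\]
because $\|H(I-\Pi)\|\le\|E\|$. Hence $\sqrt t\le3\sqrt{t_0}+\|\Xi U\|\le4\sqrt{t_0}$.

In both cases $D^{1/2}(B^\top B+I)D^{1/2}\preceq(1+t)I$, and so $D\preceq(1+t)(B^\top B+I)^{-1}$. We now use coordinates in the basis $U$ and define
\[
\Lambda_j=\int\min\Big\{1,\ x^\top\Big(I+\sum_{i\le j}x_i^0x_i^{0\top}\Big)^{-1}x\Big\}P_1(dx).
\]
Then $\int(1-\sfa^2)dP_1\le2(1+t)\Lambda_m$. We bound $\Lambda_m$ by the usual leave-one-out argument for leverage scores. The inequality $\min\{1,v\}\le2v/(1+v)$, the Sherman--Morrison formula and exchangeability give
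\[
\E\Lambda_j\le2\,\E\,x_{j+1}^{0\top}\Big(I+\sum_{i\le j+1}x_i^0x_i^{0\top}\Big)^{-1}x_{j+1}^0\le\frac{2r}{j+1}.
\]
For an integer $q$, take $q$ disjoint groups of $\lfloor m/q\rfloor$ points. The quantity $\Lambda_m$ is at most its analogue for each group, and these analogues are independent. So $\E\Lambda_m^q\le(2qr/m)^q$. The same holds for $P_2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Technical proofs}\label{secpf}

\subsection{Proof of results in Section 3.2}\label{pfmain}

\begin{proof}[\bf Proof of Theorem \ref{main}]
The sum and the difference of two i.i.d. Gaussian vectors are independent. So, given $X'=(x^0,\xi')$, the copies $x^\pm$ are i.i.d. $N(x^0+\xi',2\nu_1I)$, and likewise for $y^\pm$. Let $\kappa=k^{[2\nu]}/c_0$. By (\ref{conv}), the operators $\wt T$ of Lemmas \ref{sample} and \ref{bias} coincide. Lemma \ref{mom}, the inequality $-\log(1-4\nu)\le4\nu/(1-4\nu)$ and (\ref{scal}) give
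\[
\|k^{[2\nu]}(x^+,y^+)\|_q\le C_q(1-4\nu)^{-p/2}\exp\Big(-\frac{p\tau'+2p\nu}{1-4\nu}\Big)\le C_qe^{-p\tau'}\le C_qc_0.
\]
Thus Lemma \ref{sample} applies. In the same way, $k^{[2\nu_1]}(x^+,y)/c_1$ and $k^{[2\nu_2]}(x,y^+)/c_2$ have bounded moments, uniformly in deterministic $x,y$. Dividing $K$ by $c_0$ leaves $u_t$ and $v_t$ unchanged. From now on $K$ and $\mu_t$ denote the rescaled quantities.

\emph{Eigenvalues.} By Lemmas \ref{pencil} and \ref{sample}, the $\mu_i$ are within $25\epsilon$ of the eigenvalues of $\wt T^*\wt T$. Let $B=V_1^*\wt T$. Lemma \ref{bias} gives
\begin{align*}
\|\wt T^*\wt T-B^*B\|&=\|(I-V_1V_1^*)\wt T\|^2\le C\tau',\\
\|BB^*-BV_2V_2^*B^*\|&=\|B(I-V_2V_2^*)\|^2\le C\tau',
\end{align*}
and $\|BV_2-T\|\le C\sfb$. Since $B^*B$ and $BB^*$ have the same nonzero eigenvalues, Weyl's inequality proves (\ref{ev}).

\emph{Sampling error of the embedding maps.} Let $\rho=\epsilon(1+\|F\|)^2+\sfb$, so that $\|\rho\|_q\le C_q(n^{-1/2}+\sfb)$. Errors are truncated at one, so we may assume that $\rho$ is below a small constant. Consider indices with $\mu_t\ge\delta/2$; these include $\sfI$. By Lemma \ref{pencil}, $|u_t|\le C\|F\|$. Put $\wt f_t=F^*u_t/\sqrt{\mu_t}$. The identities $\mu_tu_t=J_1(FF^*+E)u_t$ and $u_t^\top Gu_s=\mu_t\delta_{ts}$ give
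\begin{equation}\label{appr}
|(\wt T^*\wt T-\mu_t)\wt f_t|+|\langle\wt f_t,\wt f_s\rangle-\delta_{ts}|\le C\rho.
\end{equation}
Define
\[
\mathbf q_1=\frac{(k^{[2\nu_1]}(x_i^a,y))_{i,a}}{c_1\sqrt{2n_1}},\quad\mathbf q_2=\frac{(k^{[2\nu_2]}(x,y_j^b))_{j,b}}{c_2\sqrt{2n_2}},\quad\wt k_1=\frac{k(x^0+\xi',y)}{c_1},\quad\wt k_2=\frac{k(x,y^0+\zeta')}{c_2},
\]
where $\wt k_1\in L^2(X')$ and $\wt k_2\in L^2(Y')$. By conditional independence, $F^*J_1\mathbf q_1$ is an i.i.d. average with mean $\wt T^*\wt k_1$. Given the first sample, $KJ_2\mathbf q_2$ is an i.i.d. average with mean $F\wt k_2$. By (F1),
\begin{align*}
\wh\Phi_t(x)/c_2&=\mu_t^{-1/2}u_t^\top KJ_2\mathbf q_2=\langle\wt k_2,\wt f_t\rangle+\Os(n^{-1/2}),\\
\wh\Psi_t(y)/c_1&=\mu_t^{-1/2}\langle F^*J_1\mathbf q_1,\wt f_t\rangle+\mu_t^{-1}\mathbf q_1^\top J_1Eu_t=\mu_t^{-1/2}\langle\wt k_1,\wt T\wt f_t\rangle+\Os(n^{-1/2}).
\end{align*}

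\emph{Bias of the embedding maps.} For vectors of bounded norm, write $\wt f\approx f$ if $|V^*\wt f-f|\le C\rho$ and $|(I-VV^*)\wt f|\le C\sqrt\rho$, where $V$ is $V_1$ or $V_2$ as appropriate. This relation preserves inner products up to $C\rho$. By Lemma \ref{bias}, $\wt f\approx f$ implies $\wt T\wt f\approx Tf$, and similarly for the adjoints. The same lemma with $P_1=\delta_x$ and $\xi'=0$, in which case $c_0=c_2$, gives $\wt k_2\approx k(x,\cdot)$. Symmetrically, $\wt k_1\approx k(\cdot,y)$. Finally, (\ref{appr}) and $\|(I-V_2V_2^*)\wt T^*\|\le C\sqrt\rho$ give $\wt f_t\approx f_t:=V_2^*\wt f_t$. Therefore
\begin{equation}\label{key}
\begin{gathered}
|(T^*T-\mu_t)f_t|+|\langle f_t,f_s\rangle-\delta_{ts}|\le C\rho,\\
|\wh\Phi_t(x)/c_2-Tf_t(x)|+|\wh\Psi_t(y)/c_1-\mu_t^{-1/2}T^*Tf_t(y)|=\Os(n^{-1/2}+\sfb).
\end{gathered}
\end{equation}
For $t\in\sfI$ we have $|\mu_t-\gamma|\le C\rho$, and $|\sfI|\le1/\delta$. Lemma \ref{align} gives an orthogonal $O$ with $|\psi_\sfI-Of_\sfI|\le C\rho/\sfg$. Now $\sqrt\gamma\phi_\sfI=T\psi_\sfI$ and $\sqrt\gamma\psi_\sfI=\gamma^{-1/2}T^*T\psi_\sfI$. As $k\le1$, both $|Tf(x)|$ and $|T^*Tf(y)|$ are at most $|f|$ at every point. This proves (\ref{ef}).
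\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{adapt}]
Let $v$ be a unit vector orthogonal to the support of $P_\ell$. With probability at least $1-e^{-p/2}$ we have $|Z_\ell v|\le\sigma_\ell(\sqrt m+\sqrt p)$, and then $\nu_\ell\le\sigma_\ell^2$. Suppose $m\ge9p$. Project out a $p$-dimensional subspace of $\R^m$ that contains the columns of the signal matrix. What remains is an $(m-p)\times p$ Gaussian matrix. By (F2), $\lambda_{\min}(Z_\ell^\top Z_\ell)\ge\sigma_\ell^2(\sqrt{m-p}-2\sqrt p)^2$ with probability at least $1-2e^{-p/2}$. On these events
\[
\sfb=\tau'\le C\tau\sqrt{p/n}\le CLn^{-1/2}.
\]
If $m<9p$, the same bound follows from $\tau'\le\tau$. The exceptional probability is at most $C_qn^{-q/2}$ for every $q$. Apply Theorem \ref{main} conditionally on the held-out data.
\end{proof}

\subsection{Proof of results in Section 3.3}

\begin{proof}[\bf Proof of Theorem \ref{lowrank}]
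Let $r\le\sqrt n$. We condition on the held-out data and work on the event of Lemma \ref{sketch}. Let $T_A:L^2(P_2)\to L^2(P_1)$ have kernel $k(Ax,Ay)$. On the signal subspace, $k(x,y)=k(Ax,Ay)k_D(x,y)$, where $k_D(x,y)=\sfa(x-y)$. This is a positive semidefinite kernel with unit diagonal, and $k_D(x,0)=\sfa(x)$. The Cauchy--Schwarz inequality in its feature space gives
\begin{equation}\label{rem}
|k_D(x,y)-\sfa(x)\sfa(y)|\le\sqrt{(1-\sfa(x)^2)(1-\sfa(y)^2)}.
\end{equation}
Hence $\|T-\sfa T_A\sfa\|\le\mathsf e$. Also, $\|T_A^*(1-\sfa^2)T_A\|$ and $\|T_A(1-\sfa^2)T_A^*\|$ are at most $\mathsf e$. Removing the two factors $\sfa$ one at a time, we find that the squared singular values of $T$ and $T_A$ differ by at most $4\mathsf e$. Lemma \ref{sketch} also gives
\begin{equation}\label{small}
\tau\|A\|^2\sqrt r\le C\tau\sqrt{r+r^2p/n}.
\end{equation}

(i) By (\ref{small}), Theorem \ref{main} applies to the reduced data with $\sfb=0$. Together with the bound on $\mathsf e$, this proves the claim for the eigenvalues.

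For the eigenfunctions, we may assume that $\rho+\mathsf e$ is small, and we use (\ref{key}) for $T_A$. Replacing $f_t$ by $T_A^*T_Af_t/\mu_t$ changes it by $\OO(\rho)$, so we may assume $\sup|f_t|\le C$. For bounded $f$, (\ref{rem}) gives
\[
|T(\sfa f)(x)-\sfa(x)T_Af(x)|\le\Big(\mathsf e+\sqrt{\mathsf e\,(1-\sfa(x)^2)}\Big)\sup|f|.
\]
The right side has $L^2(P_1)$ norm at most $2\mathsf e\sup|f|$, and the same holds for the adjoints. Thus, in $L^2$,
\[
T(\sfa f_t)=\sfa T_Af_t+\OO(\mathsf e),\quad T^*T(\sfa f_t)=\sfa T_A^*T_Af_t+\OO(\mathsf e),\quad\langle\sfa f_t,\sfa f_s\rangle=\langle f_t,f_s\rangle+\OO(\mathsf e).
\]
Lemma \ref{align} gives $|\psi_\sfI-O\sfa f_\sfI|\le C(\rho+\mathsf e)/\sfg$. Apply $T$ and $T^*T$ to this bound, and integrate the truncated pointwise errors in (\ref{key}). The coordinates of $\sqrt\gamma O^\top\phi_\sfI$ and $\sqrt\gamma O^\top\psi_\sfI$ lie in $[-1,1]$, so the claim follows for the truncated maps.

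(ii) We may assume $\tau\sqrt{d_*}\le1$. If $d_*<p$, then $r<\sqrt n$, and we take $A$ as above. Otherwise we take $A=I_p$. Let $\wh\gamma_i$ be the squared singular values of the normalized matrix with entries
\[
\exp\big(-(|A(x_i-y_j)|^2-\tau\|A\|_F^2)_+\big),
\]
computed from the observations that were not held out. Write the expression inside the positive part as $a+b$, with $a=|A(x_i^0-y_j^0)|^2$. Given the signals, sub-Gaussianity and (F3) give $\|b\|_q\le C_q(\sqrt{a\tau}\|A\|+\tau\|A^\top A\|_F)$. Treating $|b|\le a/2$ and $|b|>a/2$ separately shows that $|e^{-(a+b)_+}-e^{-a}|\le3|b|/(1+a)$. So the Frobenius distance to the normalized noiseless matrix is
\[
\Os\big(\sqrt\tau\|A\|+\tau\|A^\top A\|_F\big)=\Os\big((\tau\sqrt{d_*})^{1/2}\big).
\]
By Theorem \ref{main} without noise, the squared singular values of the noiseless matrix are within $\Os(n^{-1/2})$ of those of $T_A$. Finally, $\mathsf e=\Os(n^{-1/2}+\tau\sqrt{d_*})$.
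\end{proof}

The next proof uses Le Cam's method with mixtures. Part (i) relies on the standard second-moment computation for a random spike \cite{CMW}. Part (ii) combines moment matching \cite{LNS,CL} with a conditional second moment in the spirit of \cite{BMVVX}, applied to one observation at a time.

\begin{proof}[\bf Proof of Theorem \ref{lower}]
By symmetry assume $\sigma_1\ge\sigma_2$. Changing only constants, we write $n$ for $n_1$ and $\tau$ for $\sigma_1^2$. Let $\mathcal I=(-1/2,1/2)$, $p'=p-1$ and $r'=r-1$. Throughout, $P_2$ is uniform on $\mathcal I\times\{0\}$, and $x^0=(w,V)\in\mathcal I\times\R^{p'}$, where $w$ has density $\pi$. Then
\[
\mathcal K_2=T_{\mathcal I}\,\mathsf m\,T_{\mathcal I},\qquad\mathsf m(w)=\pi(w)\,\E[e^{-2|V|^2}\mid w],
\]
where $T_{\mathcal I}$ is the Gaussian kernel operator on $L^2(\mathcal I)$.

By (F5), the eigenvalues of $T_{\mathcal I}$ are simple. Let $\chi_1,\chi_2$ be its first two eigenfunctions; each is even or odd. Put $\varphi=c(\chi_2^2-\chi_1^2)$, with $c>0$ chosen so that $|\varphi|\le1/2$ pointwise. This function is smooth, even and of mean zero. It is nonzero, because $\chi_1$ has no zero and $\chi_2$ has one. The derivative of $\log\gamma_i$ at $\mathsf m=1$ in the direction $\varphi$ is $\int\varphi\chi_i^2$. So for small $|\varepsilon|$,
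\begin{equation}\label{sep}
\mathsf m\propto1+\varepsilon\varphi+\OO(\varepsilon^2)\quad\Longrightarrow\quad\gamma_2/\gamma_1\text{ differs from its value at }\mathsf m\propto1\text{ by at least }c|\varepsilon|.
\end{equation}
In all constructions below $\gamma_1\ge c$, so $(\gamma_1,\gamma_2)$ also moves by $c|\varepsilon|$. All the pairs belong to $\mathcal P_r$. It therefore suffices to bound the total variation distance between the two hypotheses by $1/2$. We may reveal the $w_i$, so that an observation is $(w,\,V+N(0,\tau I_{p'}))$. Let $\mathbb Q$ be its law for $\pi=1$ and $V=0$. Under $\mathbb Q$, the likelihood ratios of two shifts $V,V'$ have inner product $\exp(V^\top V'/\tau)$.

(i) First take $V=0$, and compare $\pi=1$ with $\pi=1+\varepsilon\varphi$. The Kullback--Leibler divergence is at most $n\varepsilon^2$, so (\ref{sep}) gives the lower bound $cn^{-1/2}$.

Next take $\pi=1$, and compare $V=0$ with $V=\sqrt{\varepsilon(1-\varphi(w))}\,g\,u$. Here $g$ is uniform on $(-1,1)$, and the unit vector $u$ is drawn once, uniformly at random. Then $\mathsf m\propto1+\frac23\varepsilon\varphi+\OO(\varepsilon^2)$. With primes denoting independent copies and $\Sigma=\sum_i(1-\varphi(w_i))g_ig_i'$,
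\[
1+\chi^2=\E\exp(\varepsilon\,u^\top u'\,\Sigma/\tau)\le\E\exp\Big(\frac{\varepsilon^2\Sigma^2}{2\tau^2p'}\Big).
\]
The variable $\Sigma$ has sub-Gaussian norm $\OO(\sqrt n)$. So the right side is at most $2$ for $\varepsilon=c\min\{1,\tau\sqrt{p/n}\}$. This proves (i).

(ii) Fix an integer $j_0>2/\upsilon$. Since $e^{-2\varrho^2}$ is not a polynomial, some Legendre polynomial $\Lambda$ on $[0,1/2]$ of degree at least $2j_0$ is not orthogonal to it. Normalize so that $\sup|\Lambda|\le1$. Take $\pi=1$ and $V=\varrho\,U\vartheta$, where $U\in\R^{p'\times r'}$ has orthonormal columns and $\vartheta$ is an independent uniform unit vector in $\R^{r'}$. Under $H_0$, the radius $\varrho$ is uniform on $(0,1/2)$. Under $H_1$, its density given $w$ is $2(1+\varepsilon\varphi(w)\Lambda(\varrho))$. For a small fixed $\varepsilon$, (\ref{sep}) gives a separation that depends only on $\upsilon$.

Let $\Delta_U$ be the difference of the two single-observation densities with respect to $\mathbb Q$. For $Q=U^\top U'$, expanding the exponential gives
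\[
\Gamma(Q):=\langle\Delta_U,\Delta_{U'}\rangle=\varepsilon^2\Big(\int\varphi^2\Big)\sum_{j\ge j_0}\frac{(\E_{H_0}\Lambda(\varrho)\varrho^{2j})^2}{(2j)!\,\tau^{2j}}\,\E(\vartheta^\top Q\vartheta')^{2j}.
\]
A coordinate of $\vartheta$ has $2j$-th moment at most $(2j-1)!!/r'^j$. Using this twice, with Jensen's inequality in between, gives $\E(\vartheta^\top Q\vartheta')^{2j}\le(2j)!\,(\|Q\|_F/r')^{2j}$. Hence
\begin{equation}\label{Gam}
0\le\Gamma(Q)\le\min\Big\{\E e^{\vartheta^\top Q\vartheta'/\tau},\ \sum_{j\ge j_0}\Big(\frac{\|Q\|_F}{r'\tau}\Big)^{2j}\Big\}.
\end{equation}

\emph{Case 1: $r\ge d_*/2$.} Fix $U$. Since $\tau\sqrt{r'}\ge cn^\upsilon$, the total variation distance is at most $n\sqrt{\Gamma(I_{r'})}\le Cn^{1-\upsilon j_0}\to0$.

\emph{Case 2: $r<d_*/2$.} Now $r<p/2$, $\tau^2p\ge cn^{2\upsilon}$ and $\tau^2r^2p\ge cn^{1+2\upsilon}$. These inequalities survive if a larger $r$ is lowered to $\lfloor\sqrt n\rfloor$, so we assume $r\le\sqrt n$. Under both hypotheses, draw $U$ from the Haar measure. For independent $U,U'$, let $\mathcal B=\{\|Q\|_F>r'\tau n^{-\upsilon/2}\}$. Since $\E\|Q\|_F\le r'/\sqrt{p'}\le Cr'\tau n^{-\upsilon}$, (F4) gives
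\begin{equation}\label{bad}
\mathbb P(\mathcal B)\le\exp(-cp\,r^2\tau^2n^{-\upsilon})\le\exp(-cn^{1+\upsilon}).
\end{equation}

We change the observations from $H_0$ to $H_1$ one at a time. Consider step $i$. Let $\mathcal G$ be the event that the matrix with rows $\vartheta_j^\top$, $j\ne i$, has squared norm at most $Cn/r'$. By (F2), $\mathbb P(\mathcal G^c)\le2e^{-n}$. Let $L_U$ be the density, with respect to $\mathbb Q^{n-1}$, of the law of the other observations restricted to $\mathcal G$. The $L^1$ distance at this step is at most $4e^{-n}+\|\E_UL_U\Delta_U\|_{L^1(\mathbb Q^n)}$. Apply the Cauchy--Schwarz inequality to observation $i$, and split according to $\mathcal B$. By (\ref{Gam}),
\begin{align}
\|\E_UL_U\Delta_U\|_{L^1(\mathbb Q^n)}&\le\E_{\mathbb Q}\big(\E_{U,U'}L_UL_{U'}\Gamma(Q)\big)^{1/2}\nonumber\\
&\le Cn^{-\upsilon j_0/2}+\big(\E_{U,U'}1_{\mathcal B}\,\Gamma(Q)\langle L_U,L_{U'}\rangle\big)^{1/2}.\label{hyb}
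\end{align}

Let $G\in\R^{n\times r'}$ have rows $\varrho_j\vartheta_j^\top$, with $\varrho_i$ replaced by $1$. Let $G'$ be a copy that is conditionally independent given the $w_j$. By (\ref{Gam}),
\[
\Gamma(Q)\langle L_U,L_{U'}\rangle\le\E_{G,G'}1_{\mathcal G}\exp(\operatorname{tr}(GQG'^\top)/\tau).
\]
Let $\Xi$ be an $r'\times r'$ standard Gaussian matrix, and let $\lambda=C/(p\tau^2)$. Then
\begin{align*}
\E\,1_{\mathcal G}e^{2\operatorname{tr}(GQG'^\top)/\tau}&\le\E\,1_{\mathcal G}e^{\lambda\|G^\top G'\|_F^2}=\E\,1_{\mathcal G}e^{\sqrt{2\lambda}\langle G\Xi,G'\rangle}\\
&\le\E\,1_{\mathcal G}e^{\lambda\|G\Xi\|_F^2/r'}\le\E\exp\Big(\frac{Cn\|\Xi\|_F^2}{p\tau^2r^2}\Big)\le2^{r^2/2}\le2^{n/2}.
\end{align*}
The first inequality is (F4) applied to $U$. The second uses that the $\vartheta_j'$ are independent of everything else and satisfy $\E e^{v^\top\vartheta_j'}\le e^{|v|^2/(2r')}$. The third uses $\|G\|^2\le Cn/r'$ on $\mathcal G$. By the Cauchy--Schwarz inequality and (\ref{bad}), the last term of (\ref{hyb}) is at most $(2^{n/2}e^{-cn^{1+\upsilon}})^{1/4}$. Summing over the $n$ steps shows that the total variation distance tends to zero.
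\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{sharp}]
We truncate all estimates to $[0,1]$. Parts (a) and (b) follow from Theorems \ref{main}, \ref{lowrank}(i) and \ref{lower}(i). Necessity in (c) follows from Theorem \ref{lower}(ii) along a subsequence, since $d_*=p$ when $r=p$.

For sufficiency in (c), split the data with $\nu_\ell=\sigma_\ell^2$. Let $\pi_m$ be the Taylor polynomial of $e^{-t}$ of degree $m$. Following the complex-noise device of \cite{St}, define the real kernel
\[
\kappa(x,y)=\E_g\,\pi_m\Big(\sum_l(x_l-y_l+\mathrm i\sqrt{2\tau}g_l)^2\Big),\qquad g\sim N(0,I_p).
\]
At $(x^+,y^+)$, the argument of $\pi_m$ equals $|d|^2+2\sqrt{2\tau}\sum_ld_l\omega_l+2\tau\sum_l\omega_l^2$. Here $d=x^0-y^0$ has norm at most $2$, and the $\omega_l$ are i.i.d. circular complex Gaussians. As $\E\omega_l^j=0$ for $j\ge1$, the conditional mean of $\kappa$ is $\pi_m(|d|^2)$. By (F1), $\|\kappa(x^+,y^+)\|_q\le C_{m,q}(1+\tau\sqrt p)^m$. Lemmas \ref{pencil} and \ref{sample}, applied to $\kappa/(1+\tau\sqrt p)^m$, give
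\[
\mathcal R_p\le C_m\frac{(1+\tau\sqrt p)^{2m}}{\sqrt n}+C\frac{4^{m+1}}{(m+1)!}.
\]
Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Auxiliary lemmas}\label{secaux}

We use the following published facts.

\begin{enumerate}
\item[(F1)] For i.i.d. $Z_1,\dots,Z_m$ in a separable Hilbert space and $q\ge2$, $\|m^{-1}\sum_i(Z_i-\E Z_i)\|_q\le C_qm^{-1/2}\|Z_1\|_q$. This follows from symmetrization and Kahane's inequality \cite[Lemma 6.3 and Theorem 4.7]{LT}.
\item[(F2)] Let $B\in\R^{a\times b}$ have independent, centered, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-u^2}$,
\[
\|B^\top B-aI\|\le C\big(\sqrt a(\sqrt b+u)+(\sqrt b+u)^2\big).
\]
If $B$ is standard Gaussian and $a\ge b$, its singular values lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ \cite[Theorem 4.6.1 and Section 7.3]{Ve}.
\item[(F3)] If $e$ has independent centered coordinates with variance $\tau$ and sub-Gaussian norm at most $C\sqrt\tau$, then $\||Ae|^2-\tau\|A\|_F^2\|_q\le C_q\tau\|A^\top A\|_F$ \cite[Theorem 6.2.1]{Ve}.
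\item[(F4)] If $d\ge3$ and $f$ is $1$-Lipschitz on $SO(d)$ in the Frobenius metric, then $\E e^{t(f-\E f)}\le e^{Ct^2/d}$ under the Haar measure \cite[Chapter 5]{Me}.
\item[(F5)] The Gaussian kernel is strictly totally positive. Its integral operator on a bounded interval has simple positive eigenvalues, and the $i$th eigenfunction has exactly $i-1$ interior zeros \cite{Pi}.
\end{enumerate}

\begin{lem}\label{align}
Let $f_t\in L^2(P_2)$, $t\in\sfI$, satisfy $|(T^*T-\gamma)f_t|\le\rho$ and $|\langle f_t,f_s\rangle-\delta_{ts}|\le\rho$, where $\rho\le1$. Then $|\psi_\sfI-Of_\sfI|\le C\rho/\sfg$ for some orthogonal $O$, with $C$ depending only on $|\sfI|$.
\end{lem}

\begin{proof}
We may assume $\rho\le\sfg$. The component of $f_t$ orthogonal to the eigenspace has norm at most $\rho/\sfg$. So $f_\sfI=B\psi_\sfI+\OO(\rho/\sfg)$ for a matrix $B$ with $BB^\top=I+\OO(\rho/\sfg)$. Take $O^\top$ to be the orthogonal polar factor of $B$.
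\end{proof}

\end{document}
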